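# The Price of Convexity in Semi-supervised Learning under the Low Density Separation Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Low density separation calls for a loss on unlabeled points that is concave near the decision boundary. The QLDS classifier of Feofanov, Tiomoko and Virmaux nevertheless has a convex objective, because its ridge penalty outweighs its concave quadratic margin. We ask how much accuracy this convexity costs when both losses can be chosen freely. For a high-dimensional Gaussian mixture we prove a sharp threshold. On one side, an explicit convex objective attains the Bayes risk. On the other, all convex objectives stay a fixed distance away from it. At signal-to-noise ratio $s$, labeling a fraction $s/(1+s)$ of the data always suffices. We then determine the best error among objectives that pass the convexity test of QLDS, a class containing all convex objectives when the dimension exceeds the sample size. The optimal losses are a quadratic on labeled points and a Huber-type modification of the quadratic margin on unlabeled points. Finally, QLDS matches this whole class when given $(1+s)^2$ times as many labels, whereas above the spectral threshold no constant factor lets it match the Bayes classifier.

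## 1. Introduction

Semi-supervised learning uses unlabeled examples to make up for a shortage of labels. One of its standard principles, *low density separation* (LDS), places the decision boundary away from the unlabeled points (Joachims, 1999; Chapelle and Zien, 2005). A loss enforcing this principle peaks at zero margin, so it cannot be convex.

The objective as a whole can still be convex. Feofanov et al. (2023) exploit this in QLDS, which combines a square loss, a negative squared margin and a large enough ridge penalty. They compute its asymptotic error and compare six pairs of losses experimentally, concluding that little is lost by their convex choice.

This suggests a question that, to our knowledge, has not been studied: *what is the best error of an LDS objective that is convex as a whole?* The theory of optimal convex losses does not answer it, since the unlabeled loss is not convex. The theory of non-convex risk minimization does not impose the constraint. The constraint ties the curvature of the losses to the top eigenvalue of the unlabeled covariance, and that eigenvalue grows with the very cluster structure that LDS tries to use.

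We answer the question for a symmetric Gaussian mixture, with three contributions: 1) we find the threshold that decides whether a convex objective can be Bayes-optimal, and give the objective; 2) we reduce the best error under the convexity test of QLDS to a finite-dimensional program and identify the optimal losses; 3) we prove that, under this test, changing the losses of QLDS is worth at most a constant factor in the number of labels.

Section 2 discusses earlier work and Section 3 defines the objectives. Section 4 states the results and applies them to loss selection, and Section 5 concludes. All proofs are in the appendix.

## 2. Related Work

**Semi-supervised Gaussian Mixtures.** Lelarge and Miolane (2019) computed the Bayes risk of our model. Mai and Couillet (2021) showed that a centered graph method, a special case of QLDS, comes close to it. Gu and Obuchi (2024) found by state evolution that ridge-regularized maximum likelihood also comes close. The last two works tune the parameters of a fixed loss. We optimize over the losses, attain the Bayes risk exactly, and prove a matching impossibility result.

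**Optimal Losses and Convex Barriers.** The idea of obtaining an optimal loss by inverting a Bayes denoiser is due to Bean et al. (2013) and Advani and Ganguli (2016); see Aubin et al. (2020) and Taheri et al. (2020) for classification. We use it to construct our Bayes-optimal objective, which resembles a TAP free energy (Fan et al., 2021). The closest results in spirit are those of Celentano and Montanari (2022) and Tan et al. (2026). They characterize, through a log-concavity condition, when convex penalties match Bayes message passing in regression. There each term of the objective is convex, whereas here only the sum is, and the criterion becomes spectral. Keeping a sum convex despite a non-convex term is also a known device in sparse recovery (Selesnick, 2017).

**Large Dimensional Analysis beyond Convex Losses.** Vilucchio et al. (2025) and Montanari and Saeed (2026) characterize non-convex minimizers under additional conditions, such as stability of a fixed point or a large sampling ratio. A lower bound over all losses cannot assume such conditions. We derive what we need from convexity of the sum, by the leave-one-out method of El Karoui et al. (2013). For achievability we start message passing at its fixed point, following Bolthausen (2014) and Donoho and Montanari (2016).

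## 3. Framework

**Notations.** We write $|\cdot|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. "W.h.p." means with probability tending to one. The index $j$ ranges over $\{\ell,u\}$.

**Semi-supervised Setting.** We observe $n_\ell$ labeled points $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ and $n_u$ unlabeled points. They form the columns of $X=[X_\ell,X_u]$, and $S_j=X_jX_j^\top/d$.

**LDS Objectives.** We classify by $\operatorname{sign}(\hat w^\top x)$, where $\hat w$ minimizes

$$L(w)=\frac1d\sum_{\text{labeled}}\phi_\ell(y_ix_i^\top w)+\frac1d\sum_{\text{unlabeled}}\phi_u(x_i^\top w)+\frac\lambda2|w|^2. \tag{1}$$

Up to scaling, QLDS is the case $\phi_\ell(t)=\alpha_\ell t^2/2-t$ and $\phi_u(t)=-\alpha_ut^2/2$. Its convexity test is $\lambda I+\alpha_\ell S_\ell-\alpha_uS_u\succ0$. For general losses, the same test applies to the matrix

$$H_0=\lambda I+(\inf\phi_\ell'')\,S_\ell+(\inf\phi_u'')\,S_u\ \preceq\ \nabla^2L(w).$$

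## 4. Theoretical Analysis and Its Application

### 4.1 Assumptions

**Assumption 4.1.** The points are independent, with $x_i=y_i\mu+z_i$, uniform signs $y_i$, independent noise $z_i\sim\mathcal N(0,I_d)$, and $|\mu|^2=s>0$. As $d\to\infty$, $n_\ell/d\to a>0$ and $n_u/d\to b>0$. The losses have bounded Lipschitz second derivatives, $\phi_u$ is even, and $\phi_\ell'(0)\ne0$. The losses and $\lambda\in\mathbb R$ may depend on $(a,b,s)$ but not on $d$.

**Definition 4.2.** The objective is *convex* if there is $\epsilon>0$ such that, for every sequence of sample sizes as above, w.h.p. $\nabla^2L(w)\succeq\epsilon I$ for all $w$. It is *certified* if the same holds for $H_0$.

Certified objectives are convex. The converse holds in two important cases.

- If $a+b<1$, it holds for all losses, because the margins $X^\top w$ can be prescribed arbitrarily.
- If $\phi_\ell$ is quadratic and $\phi_u''$ is smallest at $0$, it holds because $H_0=\nabla^2L(0)$. This covers the quadratic margin, the loss $e^{-3t^2}$ of Chapelle and Zien (2005), the prediction entropy and $-\log\cosh t$.

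The error on a new point is $\varepsilon_d(L)=\mathbb E\,\Phi(-\mu^\top\hat w/|\hat w|)$. The error on the unlabeled points has the same limits (Appendix A). Define $q(L)$ by
$$\liminf_{d}\varepsilon_d(L)=\Phi\big(-\sqrt{q(L)}\big),$$
with $q(L)=0$ if the left side exceeds $1/2$. Let $q_{\rm cvx}$ and $q_{\rm cert}$ be the suprema of $q(L)$ over convex and over certified objectives.

We compare them with four benchmarks. Put
$$\psi(q)=\frac q{s(s-q)},\qquad F(q)=\mathbb E\tanh h,\qquad h\sim\mathcal N(q,q).$$

| Classifier | Level | Definition |
|---|---|---|
| Bayes | $q_*$ | $\psi(q)=a+bF(q)$ |
| Bayes, all labels revealed | $q_{\rm full}$ | $\psi(q)=a+b$ |
| Optimally tuned QLDS | $q_{\rm Q}(a)$ | $\psi(q)=a+bq/(1+q)$ |
| Spectral clustering | $q_{\rm sp}$ | $(s^2b-1)_+/(1+sb)$ |

Lelarge and Miolane (2019) prove that the first equation has a unique root in $(0,s)$, and that $\Phi(-\sqrt{q_*})$ is the limiting Bayes risk when $\mu$ is uniform on its sphere. The level $q_{\rm Q}$ is that of the tuned method of Mai and Couillet (2021), and is rederived in Appendix D.

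We also use the limit of the top eigenvalue (Benaych-Georges and Nadakuditi, 2012):

$$\lambda_{\max}(S_u)\to\Lambda=\begin{cases}(1+\sqrt b)^2,& s^2b\le1,\\ (1+s)(b+1/s),& s^2b\ge1.\end{cases} \tag{2}$$

### 4.2 Main results

Let
$$\kappa=s-q_*,\qquad \Gamma=(1+\kappa)(1/s+a+b).$$
Let $\operatorname{Ent}(p)$ be the entropy, in nats, of a sign with mean $p$. Define $L_*$ as the objective (1) with

$$\phi_\ell(t)=-t,\qquad \phi_u(t)=\min_{|p|\le1}\Big\{\frac\kappa2p^2-pt-\operatorname{Ent}(p)\Big\},\qquad \lambda=\frac1s+a+b. \tag{3}$$

Setting $\kappa=0$ here would give the negative log-posterior under a Gaussian prior.

**Theorem 4.3 (Threshold).**

1. *If $\Gamma>\Lambda$, then $L_*$ is certified and its error converges to the Bayes risk.*
2. *If $\Gamma<\Lambda$, then $q_{\rm cvx}<q_*$.*

The gap in the second part is uniform over all convex objectives, certified or not, whatever their smoothness and convexity constants. When $s^2b\ge1$, the condition $\Gamma>\Lambda$ rearranges to

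$$\frac a{a+b}\;>\;\frac s{1+s}\cdot\frac{q_*}{q_{\rm full}}. \tag{4}$$

To describe the optimum below the threshold, we parametrize losses by the displacement they apply to a margin.

**Definition 4.4 (Profiles).** A *profile* is a pair $g=(g_\ell,g_u)$ of Lipschitz functions with $g_u$ odd and $\operatorname{ess\,inf}g_j'>-1$. For $q\in(0,s)$ and $h\sim\mathcal N(q,q)$, put
$$\langle f,g\rangle=a\,\mathbb E f_\ell(h)g_\ell(h)+b\,\mathbb E f_u(h)g_u(h),$$
$$P=\langle g,1\rangle,\qquad D=\langle g',1\rangle,\qquad N=\langle g,g\rangle,\qquad k_j=\operatorname{ess\,sup}g_j'.$$
The objective $L_{g,q}$ is defined by
$$\phi_j'\big(h+g_j(h)\big)=-g_j(h),\qquad\lambda=1+D.$$

We consider two conditions on a profile. The first is
$$P=q/s,\qquad N=q(s-q)/s. \tag{E}$$
The second is that, for some $r>0$ with $rk_\ell<1$ and $rk_u<1$,
$$R_r:=\frac{ak_\ell}{1-rk_\ell}+\frac{bk_u}{1-rk_u}\;<\;\min\Big\{D+\frac r{1+r},\ \frac1{s(1+r)}\Big\}. \tag{C}$$

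**Theorem 4.5 (Optimal losses).** *The level $q_{\rm cert}$ is the supremum of the $q\in(0,s)$ for which (E) and (C) hold for some profile of the form*
$$g_\ell(h)=c+k_\ell h,\qquad g_u(h)=\operatorname{sign}(h)\min\big\{k|h|,\ A\tanh|h|+B|h|\big\}, \tag{5}$$
*with $c\in\mathbb R$, $k_\ell>-1$ and $k,A,B\ge0$. Each such $q$ is attained by $L_{g,q}$ and approached by its smoothed versions. If $a+b<1$, this supremum also equals $q_{\rm cvx}$.*

Thus nothing is gained by leaving quadratic losses on the labeled data. On the unlabeled data, the optimal loss is the quadratic margin of QLDS on a central interval, which may be trivial, and is less concave outside it.

The next result measures what this modification gains.

**Theorem 4.6 (The quadratic margin with few labels).** *Fix $b$ and $s$.*

1. *For every $a>0$,*
$$q_{\rm Q}(a)<q_{\rm cert}(a)\le q_{\rm Q}\big((1+s)^2a\big).$$
2. *As $a\to0$, $q_{\rm cert}(a)\to q_{\rm sp}$. The same limit holds for the supremum over convex objectives with an arbitrary labeled loss and with $\phi_u''$ smallest at $0$.*
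3. *If $s^2b>1$, then $\inf_{a>0}q_*(a)>q_{\rm sp}$.*

With few labels, these convex objectives therefore do no better than spectral clustering, although the Bayes classifier does when $s^2b>1$. Part 2 covers all six pairs of losses tested by Feofanov et al. (2023), whenever the weights keep the objective convex.

### 4.3 Application to loss selection

**Choosing the objective.** The only unknown in (3) is $s$. It is consistently estimated by $|n_\ell^{-1}\sum y_ix_i|^2-d/n_\ell$, with the sum over labeled points. When $\Gamma>\Lambda$, substituting this estimate changes $\nabla L_*$ by $o(1)$ on bounded sets, so Bayes optimality is preserved. The Hessian has bounded condition number, so gradient descent converges linearly from any start. When $\Gamma<\Lambda$, Theorem 4.5 replaces the search over losses by a program in seven scalars.

**How many labels make convexity free.** We always have $\Lambda\le(1+s)(b+1/s)$, so (4) is sufficient for every $b$. Since $q_*<q_{\rm full}$, a labeled fraction of $s/(1+s)$ always suffices. For fixed $a$, on the other hand, (4) fails when $b$ is large. Enough unlabeled data always puts the Bayes risk out of reach of convex objectives.

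**The threshold is not monotone in the labels.** At $s^2b=1$ we have $q_*\ge q_{\rm Q}(a)\asymp\sqrt a$, so $\Gamma<\Lambda$ at some small $a_0$. By continuity this persists for $b$ slightly below $s^{-2}$. For such $b$, the bound $F(q)\le q$ gives $q_*\to0$ as $a\to0$, and hence $\Gamma\to(1+s)(b+1/s)>\Lambda$. As labels are added, convex optimality thus holds, then fails, then holds again.

## 5. Concluding Remarks

Convexity of an LDS objective costs nothing on one side of an explicit spectral threshold and has a positive cost on the other. Among certified objectives, the quadratic margin is optimal up to a constant factor in the number of labels.

The results concern the family (1) on balanced isotropic Gaussian mixtures, and are not statements of computational hardness. We have not treated the boundary case $\Gamma=\Lambda$. We also leave open whether $q_{\rm cvx}=q_{\rm cert}$ when $a+b\ge1$ and $\Gamma<\Lambda$.

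## Appendix A. Asymptotics of Convex Objectives

Since $\phi_u$ is even, we may replace every $x_i$ by $y_ix_i$. From now on $X=\mu\mathbf 1^\top+Z$, with $Z$ standard Gaussian. Losses and profiles act coordinatewise, according to the type of each point. Constants $C$ do not depend on $d$, and limits of random quantities are in probability.

For $h\sim\mathcal N(q,q)$ and Lipschitz $f$,
$$\mathbb E[hf(h)]=q\,\mathbb Ef+q\,\mathbb Ef',\qquad\text{and}\qquad \mathbb Ef(h)=\mathbb E[f(h)\tanh h]\ \text{ if $f$ is odd}. \tag{6}$$
The first identity is Gaussian integration by parts. The second holds because the densities at $h$ and $-h$ have ratio $e^{2h}$.

In particular $F(q)=\mathbb E\tanh^2h$ and $\mathbb E[h\tanh h]=q$. Cauchy–Schwarz and $\tanh^2h\le h\tanh h$ then give
$$q/(1+q)<F(q)\le q. \tag{7}$$

### A.1 Every convex objective has a profile

**Proposition A.1.** *Let $L$ be convex and $H=\nabla^2L(\hat w)$. Every subsequence has a further subsequence along which*
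$$\mu^\top\hat w\to m,\qquad|\hat w|\to\sigma>0,\qquad d^{-1}\operatorname{tr}H^{-1}\to\delta>0.$$
*Moreover $\inf(1+\delta\phi_j'')>0$, so the equation $g_j(h)=-\delta\phi_j'(h+g_j(h))$ defines a profile. With $P,D,N$ computed for $h\sim\mathcal N(m,\sigma^2)$,*
$$\lambda\delta=1+D,\qquad m=sP,\qquad\sigma^2=m^2/s+N. \tag{8}$$

*Proof.* **Concentration.** Let $\mathcal G$ be the set of $X$ for which $\nabla^2L\succeq\epsilon I$ everywhere and $\|X\|\le C\sqrt d$. It has probability tending to one. On $\mathcal G$ the Hessian is bounded. Also $|\nabla L(0)|$ is bounded there and converges to a positive constant. Hence $|\hat w|\le C$ on $\mathcal G$, and $|\hat w|\ge1/C$ w.h.p.

For $X,X'\in\mathcal G$, the two gradients at a bounded $w$ differ by at most $C\|X-X'\|/\sqrt d$. By strong convexity, $\hat w$ is therefore $C/\sqrt d$-Lipschitz on $\mathcal G$ in Frobenius norm. It follows that $u=X^\top\hat w$ and $H$ are $C$-Lipschitz, and that $d^{-1}\operatorname{tr}H^{-1}$ is $C/\sqrt d$-Lipschitz.

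Extend the three scalar functions from $\mathcal G$ with the same Lipschitz constants. Gaussian concentration and boundedness give deterministic subsequential limits $m,\sigma,\delta$.

**Removing one point.** Remove $x=x_i$, whose loss we call $\phi$. Let $L_-$, $w_-$ and $H_-$ be the resulting objective, its minimizer and its Hessian there. They are independent of $x$, and $L_-$ is $\epsilon$-strongly convex w.h.p. by Definition 4.2. We have
$$|\hat w-w_-|\le\frac{|\phi'(x^\top w_-)|\,|x|}{\epsilon d}=O_P(d^{-1/2}).$$
Thus $u_i=O_P(1)$, and $h_i:=x^\top w_-$ converges in law to $\mathcal N(m,\sigma^2)$.

For $c=O_P(1)$, set $w_c=w_-+cH_-^{-1}x/d$. Given the other points, each $\xi_k=x_k^\top H_-^{-1}x/d$ with $k\ne i$ is Gaussian, with mean and standard deviation $O(d^{-1/2})$. So $\sum_k\xi_k^4=O_P(1/d)$. As the second derivatives of the losses are Lipschitz, Taylor's formula gives
$$|\nabla L_-(w_c)-cx/d|=O_P(1/d),\qquad\|\nabla^2L_-(w_c)-H_-\|=o_P(1). \tag{9}$$

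Take $c=-\phi'(u_i)$. Then $\nabla L_-(\hat w)=cx/d$, so $|\hat w-w_c|=O_P(1/d)$. Consequently, in operator norm,
$$H=H_-+\phi''(u_i)xx^\top/d+o_P(1).$$
Hence $d^{-1}\operatorname{tr}H_-^{-1}\to\delta$ and $x^\top H_-^{-1}x/d\to\delta$. Multiplying $\hat w-w_c$ by $x^\top$ yields
$$u_i+\delta\phi'(u_i)=h_i+o_P(1).$$

**Inverting this relation.** Fix $t\in\mathbb R$ and choose $c=O_P(1)$ with $x^\top w_c=t$. Test $\nabla^2L(w_c)\succeq\epsilon I$ on $v=H_-^{-1}x/\sqrt d$. Since $|v|^2\ge(x^\top v)^2/|x|^2\to\delta^2$, (9) gives
$$\delta+\phi''(t)\delta^2\ge\epsilon\delta^2.$$
So $1+\delta\phi''\ge\epsilon\delta$ everywhere, and $g$ is a profile. Using the Sherman–Morrison formula for the last relation, we obtain, up to $o_P(1)$,
$$u_i=h_i+g(h_i),\qquad-\delta\phi'(u_i)=g(h_i),\qquad\phi''(u_i)\,x^\top H^{-1}x/d=-g'(h_i).$$

**The equations.** The Lipschitz extension of $u_i$ is tight, so its moments are bounded by Gaussian concentration. We may therefore take expectations on $\mathcal G$, use exchangeability within each type of point, and pass to the limit.

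The identity $d^{-1}\operatorname{tr}(H^{-1}H)=1$ gives $\lambda\delta=1+D$. Next, multiply the stationarity equation $\lambda\hat w=-X\phi'(u)/d$ by $\delta\mu^\top$ and by $\delta\hat w^\top$. The pair $(\mu^\top x_i,h_i)$ is asymptotically Gaussian with means $(s,m)$ and covariance $m$. Integration by parts gives
$$\lambda\delta m=sP+mD,\qquad\lambda\delta\sigma^2=mP+\sigma^2D+N.$$
These equations imply (8). ∎

The map $h\mapsto h+g_u(h)$ is odd and increasing. So along this subsequence both the test error and the error on unlabeled points converge to $\Phi(-m/\sigma)$.

**Normalization.** Suppose $q=q(L)>0$, and take a subsequence realizing the liminf. Then $m>0$ and $q=m^2/\sigma^2<s$. Replace $L(w)$ by $\delta\rho^2L(w/\rho)$, with $\rho=m/\sigma^2$. This preserves the classifier, convexity and certification, and it makes $\delta=1$ and $m=\sigma^2=q$. Up to an additive constant, the new objective is $L_{g,q}$ for a profile satisfying (E). We call $g$ *the profile of $L$*.

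### A.2 From a profile to the minimizer

**Proposition A.2.** *Let $g$ satisfy (E) and $\langle g',g'\rangle<1$. If $L_{g,q}$ is $\epsilon$-strongly convex w.h.p., then $\mu^\top\hat w\to q$ and $|\hat w|^2\to q$.*

*Proof.* Choose a deterministic $w^0$ with $\mu^\top w^0=|w^0|^2=q$. With the convention $g(h^{-1})=0$, iterate
$$h^t=q\mathbf 1+Z^\top w^t-g(h^{t-1}),\qquad w^{t+1}=\frac qs\mu+\frac1dZg(h^t)-Dw^t.$$

We apply state evolution (Berthier et al., 2020, Theorem 1). For finitely many steps and pseudo-Lipschitz test functions, it says that:

- the vectors $h^t-q\mathbf 1$ behave as centered jointly Gaussian vectors with i.i.d. coordinates and covariances $\lim (w^t)^\top w^{t'}$;
- the vectors $\sqrt d\,(w^{t+1}-q\mu/s)$ behave likewise, with covariances $\lim g(h^t)^\top g(h^{t'})/d$.

The theorem requires the two memory coefficients to be the mean derivatives of the update maps. By induction, $\mu^\top w^t\to q$ and $|w^t|^2\to q^2/s+N=q$. So each $h^t$ has limiting law $\mathcal N(q,q)$, and the required coefficients are indeed $1$ and $D$.

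Let $\Delta_t=\lim|w^{t+1}-w^t|^2$. For jointly Gaussian $h,\tilde h$ with the same law, the Hermite expansion gives
$$\mathbb E\big(f(h)-f(\tilde h)\big)^2\le\mathbb Ef'(h)^2\cdot\mathbb E(h-\tilde h)^2.$$
Hence $\Delta_{t+1}\le\langle g',g'\rangle\Delta_t$, and $\Delta_t\to0$.

For $t\ge1$, the vector $X^\top w^t$ is within $\sqrt d\,(\sqrt{\Delta_t}+o_P(1))$ of $h^t+g(h^t)$. Also $P=q/s$ gives $Xg(h^t)/d=w^{t+1}+Dw^t+o_P(1)$. Since $\phi_j'$ is Lipschitz and $\lambda=1+D$,
$$|\nabla L_{g,q}(w^t)|\le C\sqrt{\Delta_t}+o_P(1).$$
Strong convexity gives a bound of the same form for $|w^t-\hat w|$. Let $d\to\infty$ and then $t\to\infty$. ∎

## Appendix B. The Convexity Test

We use Gordon's inequality (Gordon, 1988; Thrampoulidis et al., 2015), which needs no convexity. Let $G$ be a standard Gaussian matrix and $\gamma,\gamma'$ independent standard Gaussian vectors. Let $\alpha$ and $v$ range over compact sets, and let $x=x(\alpha)$ and $\Psi=\Psi(\alpha,v)$ be continuous. Then, for every $c$,
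$$\mathbb P\Big(\min_\alpha\max_v\{v^\top Gx+\Psi\}<c\Big)\le2\,\mathbb P\Big(\min_\alpha\max_v\{|x|\gamma^\top v+|v|\gamma'^\top x+\Psi\}\le c\Big).$$

**Proposition B.1.**

1. *If $g$ satisfies (C), then $\langle g',g'\rangle<1$, and the matrix $H_0$ of $L_{g,q}$ satisfies $H_0\succeq\epsilon I$ w.h.p. for some $\epsilon>0$.*
2. *The profile of a certified objective satisfies (C).*

*Proof.* Since $\phi_j''=-g_j'/(1+g_j')$ almost everywhere,
$$H_0=\lambda I-\theta_\ell S_\ell-\theta_uS_u,\qquad\theta_j=\frac{k_j}{1+k_j}.$$
With $t=1+r$ and $R=R_r$, condition (C) reads
$$t>1,\qquad t\theta_j<1,\qquad R=\frac{a\theta_\ell}{1-t\theta_\ell}+\frac{b\theta_u}{1-t\theta_u},\qquad\lambda>\frac1t+R,\qquad sR<\frac1t. \tag{10}$$

**Part 1.** Since $-1<g_j'\le k_j$,
$$\frac r{1+r}>R-D\ge\Big\langle\frac{r\,g'^2}{1-rg'},1\Big\rangle\ge\frac r{1+r}\langle g',g'\rangle.$$
This proves the first claim.

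Write a unit vector as $w=\beta\mu/\sqrt s+w_\perp$, with $w_\perp\perp\mu$, and put $\tau=|w_\perp|$. Then $X^\top w=\beta\xi+Gw_\perp$, where $\xi$ has i.i.d. $\mathcal N(\sqrt s,1)$ entries independent of $G$. For any $M>0$, w.h.p.
$$\lambda_{\min}(H_0)-\lambda\ \ge\min_{|w|=1,\ |u|\le C\sqrt d}\ \max_{|v|\le M}\Big\{\frac{v^\top(\beta\xi+Gw_\perp-u)}{\sqrt d}-\frac1d\sum_i\theta_iu_i^2\Big\},$$
where $\theta_i$ is $\theta_\ell$ or $\theta_u$ according to the type of point $i$.

Apply Gordon's inequality conditionally on $\xi$. Put $\tilde h=\beta\xi+\tau\gamma$ and $e=|\tilde h-u|/\sqrt d$, so that $e\le C'$ w.h.p. The maximum over $v$ in the comparison problem contributes at least $M(e-\tau)_+-o_P(1)$. For $t\theta<1$, maximizing over the scalar $u$ shows that
$$\theta u^2\le\frac{(u-h)^2}t+\frac{\theta h^2}{1-t\theta}.$$

By the law of large numbers, the comparison objective is therefore at least
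$$M(e-\tau)_+-\frac{e^2}t-R(1+s\beta^2)-o_P(1),$$
uniformly in $(w,u)$. Take $M\ge(C'+1)/t$. Then, up to $o_P(1)$, this is at least
$$-\frac{\tau^2}t-R(1+s\beta^2)=-\frac1t-R+\beta^2\Big(\frac1t-sR\Big)\ge-\frac1t-R.$$
By (10), $\lambda_{\min}(H_0)$ is bounded away from zero w.h.p.

**Part 2.** Suppose $H_0\succeq\epsilon I$ w.h.p. Put $\lambda'=\lambda-\epsilon/2$ and $K=H_0-\epsilon I/2$. Apply Proposition A.1 to the QLDS objective with Hessian $K$, within the subsequence defining $g$. This gives
$$d^{-1}\operatorname{tr}K^{-1}\to t,\qquad t\theta_j<1,\qquad\lambda'=1/t+R.$$
Since $K\preceq H-\epsilon I/2$, $\|H\|\le C$ and $d^{-1}\operatorname{tr}H^{-1}\to1$, we have $t>1$.

It remains to show $sR<1/t$. The concentration and moment arguments of Proposition A.1 apply to $K^{-1}\mu$ in place of $\hat w$. So we may assume $\mu^\top K^{-1}\mu\to m_0>0$. We have
$$s=\lambda'\,\mu^\top K^{-1}\mu-\frac1d\sum_i\theta_i(\mu^\top K^{-1}x_i)(x_i^\top\mu),\qquad K^{-1}x_i=\frac{K_-^{-1}x_i}{1-t\theta_i+o_P(1)},$$
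where $K_-$ omits point $i$. As $\mathbb Ex_ix_i^\top\mu=(1+s)\mu$, passing to the limit gives
$$s=m_0\big(\lambda'-(1+s)R\big)=m_0(1/t-sR).$$
This proves (10). ∎

## Appendix C. Proof of Theorem 4.3

Write $T=(1,\tanh)$. By (6), every profile has $P=\langle g,T\rangle$, and $\langle T,T\rangle=a+bF(q)$.

### C.1 Achievability

Take $q=q_*$ and $g^*=\kappa T$. The equation for $q_*$ says that $\kappa(a+bF)=q/s$, so (E) holds. It also gives $1=\kappa(1/s+a+bF)$, whence
$$\lambda_*:=1+D=1+b\kappa(1-F)=\kappa(1/s+a+b).$$

The minimizing $p$ in (3) satisfies $t=\kappa p+\operatorname{artanh}p$, and $\phi_u'(t)=-p$. Setting $p=\tanh h$ shows that $L_{g^*,q}=\kappa L_*$ up to a constant. These losses satisfy Assumption 4.1. For $L_{g^*,q}$, (2) gives
$$H_0=\nabla^2L_{g^*,q}(0)=\lambda_*I-\frac\kappa{1+\kappa}S_u,\qquad\lambda_{\min}(H_0)\to\frac\kappa{1+\kappa}(\Gamma-\Lambda). \tag{11}$$
So $L_*$ is certified when $\Gamma>\Lambda$. Finally, (7) gives $1-F<F/q$, and therefore
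$$\langle g^{*\prime},g^{*\prime}\rangle\le b\kappa^2(1-F)\le b\kappa^2F/q\le N/q=\kappa/s<1.$$
Proposition A.2 proves Part 1.

### C.2 An approximate eigenvector with bounded margins

Nearly optimal losses need not approach (3) in second derivative, or at infinity. We will therefore test their convexity along a direction whose margins are all bounded.

**Lemma C.1.** *Let $v_1$ be a top unit eigenvector of $S_u$. For every $\eta>0$ there is $M$ such that, w.h.p., some $v$ satisfies $|v-v_1|\le\eta$ and $\|X^\top v\|_\infty\le M$.*

*Proof.* Put $p=X^\top v_1$. Given $X_u$, the labeled entries of $p$ are i.i.d. Gaussian with variance one and bounded mean. The unlabeled block has norm at most $C\sqrt d$ w.h.p., and its law is invariant under rotations fixing $\mathbf 1$. It is thus a bounded multiple of $\mathbf 1$ plus a uniformly oriented vector of $\mathbf 1^\perp$. Hence $\sum_ip_i^4\le Cd$ w.h.p. The vector $\bar p$ with entries $(|p_i|-M)_+$ then satisfies $|\bar p|\le C\sqrt d/M$.

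Let $v$ be the projection of $v_1$ on $\{v:\|X^\top v\|_\infty\le M\}$. The optimality conditions give $v_1-v=X\nu$, with $\nu^\top X^\top v=M\|\nu\|_1$. Therefore
$$|X\nu|^2=\nu^\top p-M\|\nu\|_1\le|\nu|\,|\bar p|. \tag{12}$$
Since the left side is nonnegative, $\|\nu\|_1\le C\sqrt d\,|\nu|/M$.

For unit vectors $\nu$ obeying this last bound, and a standard Gaussian vector $\gamma'$,
$$|\gamma'^\top\nu|\le\sqrt M\,\|\nu\|_1+\Big(\sum_i(|\gamma_i'|-\sqrt M)_+^2\Big)^{1/2},\qquad|\mu\mathbf 1^\top\nu|\le\sqrt s\,\|\nu\|_1.$$
For large $M$, both bounds are at most $\sqrt d/8$ w.h.p. Gordon's inequality, applied to $|Z\nu|$, then shows that w.h.p. $|X\nu|\ge\sqrt d\,|\nu|/2$ on the whole cone. By (12), $|v_1-v|\le2|\bar p|/\sqrt d\le C/M$. ∎

### C.3 Impossibility

For a profile satisfying (E), expanding the square gives
$$\big\langle g-(s-q)T,\ g-(s-q)T\big\rangle=(s-q)^2\big(a+bF(q)-\psi(q)\big). \tag{13}$$
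The last factor vanishes only at $q_*$ and tends to $-\infty$ as $q\to s$. So it is negative beyond $q_*$, and $q_{\rm cvx}\le q_*$.

Suppose that equality holds. Take normalized convex objectives $L^{(k)}$, with profiles $g^{(k)}$ and levels $q_k\to q_*$. By (13), $g^{(k)}\to g^*$ in $L^2$ on compact sets. Since $D=\langle g,h-q\rangle/q$, (13) also gives $\lambda^{(k)}\to\lambda_*$.

The maps $\mathrm{id}+g_j^{(k)}$ are increasing, and their limit is a homeomorphism of $\mathbb R$. Hence they and their inverses converge locally uniformly. As $\phi_j'=(\mathrm{id}+g_j)^{-1}-\mathrm{id}$, the derivatives $\phi_j^{(k)\prime}$ converge locally uniformly to the derivatives $\phi_j^{*\prime}$ of the losses of $L_{g^*,q_*}$.

Fix $\eta\in(0,1)$, and take $M$ and $v$ from Lemma C.1. Choose $\tau>0$ small and then $k$ large, so that $|\lambda^{(k)}-\lambda_*|\le\eta$ and
$$\Big|\frac t\tau\big(\phi_j^{(k)\prime}(\tau t)-\phi_j^{(k)\prime}(0)\big)-\phi_j^{*\prime\prime}(0)\,t^2\Big|\le\eta\qquad\text{for }|t|\le M.$$
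With $k$ now fixed, let $d\to\infty$. Convexity of $L^{(k)}$ and (11) give, w.h.p.,
$$0\le\frac1\tau v^\top\big(\nabla L^{(k)}(\tau v)-\nabla L^{(k)}(0)\big)\le v^\top\nabla^2L_{g^*,q_*}(0)\,v+C\eta\le\frac\kappa{1+\kappa}(\Gamma-\Lambda)+C'\eta.$$
The constants depend only on $(a,b,s)$. Letting $\eta\to0$ gives $\Gamma\ge\Lambda$, which proves Part 2. ∎

## Appendix D. Proof of Theorem 4.5

### D.1 Achievability

Let a profile of the form (5) satisfy (E) and (C). By Propositions B.1 and A.2, the error of $L_{g,q}$ converges to $\Phi(-\sqrt q)$.

The function $\phi_u''$ may have jumps. Convolve $\phi_u$ with an even smooth probability density supported in $[-\eta,\eta]$. The result satisfies Assumption 4.1, and it is certified because $\inf\phi_u''$ does not decrease. The gradient of the objective changes uniformly by $O(\eta)$, and hence so does the minimizer. Therefore $q_{\rm cert}\ge q$.

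### D.2 The level of QLDS

Put
$$P_j=\mathbb Eg_j,\qquad D_j=\mathbb Eg_j',\qquad J_j=P_j-qD_j,\qquad U=\Big(1,\frac h{1+q}\Big).$$
By (6), $\mathbb E[hg_u]=(1+q)P_u-J_u$. Hence
$$P=\langle g,U\rangle+\frac{bJ_u}{1+q},\qquad\langle U,U\rangle=a+\frac{bq}{1+q}. \tag{14}$$

Under (E) we have $\psi(q)=P^2/N$. Also, $\psi(q)\le a+bq/(1+q)$ is equivalent to $q\le q_{\rm Q}$, because after division by $q$ the left side increases and the right side decreases. So Cauchy–Schwarz gives $q\le q_{\rm Q}$ whenever $J_u\le0$. This includes every convex QLDS objective, for which $J_u=0$. The same conclusion holds if $P_u\le0$, since then $P\le aP_\ell\le\sqrt{aN}$.

Conversely, at $q=q_{\rm Q}$ the profile $g^{\rm Q}=(s-q)U$ has the form (5) and satisfies (E). It has $k_\ell=0$, $0<k_u<s$ and $D=bk_u<1/s$, so $bk_u^2<1$. As
$$R_r-D=\frac{r\,bk_u^2}{1-rk_u},$$
condition (C) holds for small $r$. Thus QLDS attains $q_{\rm Q}$, and the supremum in the theorem is at least $q_{\rm Q}$.

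### D.3 Reduction to the family (5)

**Lemma D.1.** *Let $\psi(q)\ge a$. Suppose a profile of the form (5) satisfies (C), $P=q/s$ and $N\le q(s-q)/s$. Then some profile of the form (5) satisfies (E) and (C) at the same $q$.*

*Proof.* Consider $\omega g+(1-\omega)\big(q/(sa),0\big)$ for $\omega\in[0,1]$. It has the form (5) and $P=q/s$. Its slopes and $D$ are multiplied by $\omega$. The function $k\mapsto k/(1-rk)$ is convex and vanishes at $0$, so the new $R_r$ is at most $\omega R_r$, and (C) is preserved. At $\omega=0$ we have $N=q^2/(s^2a)\ge q(s-q)/s$. By continuity, some $\omega$ gives equality. ∎

Now let $g$ be the profile of a certified objective with $q>q_{\rm Q}$. It satisfies (E) and (C), and by D.2 it has $P_u>0$ and $J_u>0$. We construct a profile $\tilde g$ of the form (5) with the same $P$, no larger $N$, no larger maximal slopes and no smaller $D$. Such a profile satisfies (C), so Lemma D.1 will finish the proof.

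**Labeled part.** Take $\tilde g_\ell(h)=P_\ell+D_\ell(h-q)$, the orthogonal projection of $g_\ell$ on affine functions. It has the same mean and mean slope as $g_\ell$, and no larger norm. Its slope lies in $(-1,k_\ell]$.

**Unlabeled part.** Put $k=k_u$. For $h\ge0$ we have $g_u(h)\le kh$, so by (6)
$$kq-P_u=\mathbb E\big[(kh-g_u(h))\tanh h\big]\ge0. \tag{15}$$
The inequality is strict, since otherwise $g_u$ would be linear and $J_u=0$.

Let $g_{A,B}$ be the unlabeled function in (5), and let $0\le B\le P_u/q<k$. By (6), $\mathbb Eg_{A,B}$ is continuous and strictly increasing in $A$, from $Bq$ at $A=0$ towards $kq$ as $A\to\infty$. So there is a unique $A(B)$, continuous in $B$, with $\mathbb Eg_{A(B),B}=P_u$.

At $B=P_u/q$ this function is linear, with slope $P_u/q>D_u$. If its mean slope at $B=0$ is at least $D_u$, choose $B=0$. Otherwise choose $B$ so that its mean slope equals $D_u$. Call the resulting function $\tilde g_u$, and put $f(h)=A\tanh h+Bh$. In both cases (6) gives
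$$\mathbb E[f\,(g_u-\tilde g_u)]=0.$$

For $h\ge0$, either $f=\tilde g_u$ or $f>\tilde g_u=kh\ge g_u$. By oddness, $(f-\tilde g_u)(g_u-\tilde g_u)\le0$ everywhere. Therefore $\mathbb E[\tilde g_u(g_u-\tilde g_u)]\ge0$, and so $\mathbb E\tilde g_u^2\le\mathbb Eg_u^2$. Finally, $\tilde g_u$ is nondecreasing and concave on $[0,\infty)$, with slope at most $k$. ∎

## Appendix E. Proof of Theorem 4.6

### E.1 The bounds in Part 1

Let $g$ be the profile of a certified objective. Condition (C), the inequality $k/(1-rk)\ge k$, and (15), which holds for every profile, give
$$1+D>R_r+\frac1{1+r}>(1+s)R_r\ge(1+s)\Big(aD_\ell+\frac{bP_u}q\Big).$$
Multiply by $q$ and substitute $q=s(aP_\ell+bP_u)$ in the first term. This yields
$$bJ_u<s\,aJ_\ell.$$

Since $J_\ell=\mathbb E[g_\ell(h)(1+q-h)]$, (14) now gives
$$P<\Big\langle g,\Big(\chi,\frac h{1+q}\Big)\Big\rangle,\qquad\chi=1+\frac{s(1+q-h)}{1+q}.$$
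We have $\mathbb E\chi^2=1+(2s+s^2)/(1+q)\le(1+s)^2$. By Cauchy–Schwarz,
$$\psi(q)=\frac{P^2}N\le(1+s)^2a+\frac{bq}{1+q}.$$
This is the upper bound.

For the strict lower bound, take $q=q_{\rm Q}(a)$, and let $\bar g$ be the multiple of $T$ with $P=q/s$. By (7), it has smaller $N$ than $g^{\rm Q}$. For small $\omega>0$, the profile $(1-\omega)g^{\rm Q}+\omega\bar g$ has the form (5), satisfies (C), and has $N<q(s-q)/s$.

Now increase $q$ slightly, adjusting the constant $g_\ell$ to keep $P=q/s$. The strict inequalities persist. Lemma D.1 and Theorem 4.5 give $q_{\rm cert}>q_{\rm Q}$.

### E.2 The limits in Part 2

Solving the quadratic equation for $q_{\rm Q}$ shows that $q_{\rm Q}(a)\to q_{\rm sp}$. With Part 1, this proves the claim for certified objectives. It also proves the lower bound for the second class, which contains QLDS.

For the upper bound, take normalized convex objectives with $\phi_u''$ smallest at $0$, along a sequence with $a\to0$ and $q\to q_0>0$. We must show that $q_0\le q_{\rm sp}$.

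From $N\le q$ and $P_j^2+qD_j^2\le\mathbb Eg_j^2$, we get
$$aP_\ell\to0,\qquad aD_\ell\to0,\qquad D_u\le\min(k_u,b^{-1/2}).$$
Thus $P_u/q\to1/(sb)$, and (15) gives $\liminf k_u\ge1/(sb)$.

Restrict $\nabla^2L(0)$ to the orthogonal complement of the labeled points, where the labeled loss contributes nothing. Given $X_\ell$, the projected unlabeled points follow the same model in dimension $d-n_\ell$. The removed component of $\mu$ has norm at most $|X_\ell^\top\mu|/\sigma_{\min}(X_\ell)=O(\sqrt a)$ w.h.p. Since $\phi_u''(0)=-k_u/(1+k_u)$ and $\lambda=1+D$, convexity and (2) give, as $a\to0$,
$$(1+1/k_u)(1+bD_u)\ge\Lambda-o(1). \tag{16}$$

The function $k\mapsto(1+1/k)\big(1+b\min(k,b^{-1/2})\big)$ is strictly decreasing. It equals $\Lambda$ at $k_0=\min\{1/(sb),b^{-1/2}\}$. So (16) forces $\limsup k_u\le k_0$. Together with the lower bound on $k_u$, this gives $s^2b\ge1$ and $k_u\to1/(sb)$.

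Using (16) again, $D_u\to1/(sb)$, and hence $J_u\to0$. Now (14), (E) and Cauchy–Schwarz give
$$\frac{q_0^2}{s^2}\le\frac{q_0(s-q_0)}s\cdot\frac{bq_0}{1+q_0},$$
which is $q_0\le q_{\rm sp}$.

### E.3 The gap in Part 3

If $s^2b>1$, then $q_{\rm sp}>0$, and by (7)
$$\psi(q_{\rm sp})=\frac{b\,q_{\rm sp}}{1+q_{\rm sp}}<bF(q_{\rm sp}).$$
By continuity, $\psi(q_1)<bF(q_1)$ for some $q_1>q_{\rm sp}$. Hence $q_*(a)>q_1$ for every $a>0$. ∎
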